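# THE TAILS OF A MULTIVARIATE DIRICHLET PROCESS IN ALL DIRECTIONS AT ONCE

Claude

*Autonomous unpublished manuscript*

> Let $F$ be a Dirichlet process on $\mathbb R^d$ whose parameter $\alpha$ is any finite nonnull measure. We bound $F(C)$ almost surely, simultaneously over all half-spaces or all orthants $C$ of small $\alpha$-measure. Monotone upper envelopes are characterized through the depth function of $\alpha$. Lower envelopes are characterized by a capacity for orthants, and by an integral test for half-spaces when $\alpha$ belongs to a spherical class and the boundary satisfies a monotonicity condition. For every $\alpha$, the upper limit of $\alpha(C)\log F(C)/\log\alpha(C)$ is at most $\lfloor d/2\rfloor$, and this constant cannot be lowered.

*AMS subject classifications.* Primary 60G17; secondary 60G57, 60D05, 62C10.
*Key words and phrases.* Dirichlet process, gamma process, half-space depth, integral test.

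**1. Introduction.** Let $\alpha$ be a finite nonnull Borel measure on $\mathbb R^d$ with total mass $\theta$, and let $F$ have the Dirichlet distribution $\mathscr D_\alpha$ of Ferguson (1973). The masses that $F$ gives to the cells of a finite partition then form a Dirichlet vector whose parameters are the $\alpha$-masses of the cells. In particular, $EF=\alpha/\theta$.

For $d=1$, Doss and Sellke (1982) found that $F$ has far thinner tails than its mean. If $\alpha$ is continuous and $h$ is convex and strictly increasing near $0$, their theorem says that $F(t)/h(\alpha(t))\to0$ a.s. as $\alpha(t)\to0$ exactly when $\int_0\log h(v)\,dv>-\infty$. They also showed that $\exp\{-b\log\log(1/v)/v\}$ bounds the tail from below for $b>1$, but not for $b<1$. See Ghosal and van der Vaart (2017, Theorem 4.22) for an account, and Palacios Ramírez, de Carvalho and Gutiérrez (2022) for analogues under other priors on the line. These results apply to any one projection of a multivariate $F$, but the exceptional null set depends on the direction.

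Here we treat all directions together. Let $\mathscr C$ be either the family $\mathscr H$ of closed half-spaces or the family $\mathscr O$ of orthants $\{y:y\le x\}$. On $\mathscr O$, the measure $F$ is just the multivariate distribution function. Limits as $\alpha(C)\to0$ are taken over $C\in\mathscr C$ with $\alpha(C)>0$, with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. We call $h$ an *upper envelope* or a *lower envelope* if, respectively,

$$\limsup_{\alpha(C)\to0}\frac{F(C)}{h(\alpha(C))}=0\quad\text{a.s.}\qquad\text{or}\qquad\liminf_{\alpha(C)\to0}\frac{F(C)}{h(\alpha(C))}=\infty\quad\text{a.s.}$$

Define the depth $D(y)=\inf\{\alpha(C):y\in C\in\mathscr C\}$. It is Tukey's depth for $\mathscr H$ and the distribution function of $\alpha$ for $\mathscr O$. We show, for every $d$ and $\alpha$, that a nondecreasing right-continuous $h$ vanishing only at $0$ is an upper envelope if and only if

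$$\int\log^+\frac1{h(D(y))}\,\alpha(dy)<\infty.\tag{1}$$

This contains the theorem of Doss and Sellke and needs no convexity.

Our main result concerns the other side, where a bound free of $\alpha$ exists. Put $k=\lfloor d/2\rfloor$ and $h_\varphi(v)=\exp\{-\varphi(v)/v\}$, with $\varphi$ positive and nonincreasing near $0$. Then $h_\varphi$ is a lower envelope for *every* $\alpha$ provided that

$$\int_0 v^{-k-1}\varphi(v)^d e^{-\varphi(v)}\,dv<\infty.\tag{2}$$

For $d=2,3$ the condition is also necessary. In every dimension it gives

$$\limsup_{\alpha(C)\to0}\frac{\alpha(C)\log\{1/F(C)\}}{\log\{1/\alpha(C)\}}\le\Big\lfloor\frac d2\Big\rfloor\quad\text{a.s.},\tag{3}$$

with equality for a suitable $\alpha$. For a given $\alpha$ more can be said. We characterize all lower envelopes over $\mathscr O$, with no assumption on $\alpha$ or on the regularity of the boundary. Over $\mathscr H$ we give an exact test for $h_\varphi$ under a class of spherical measures that includes the normal and Student laws.

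The proofs draw on several earlier ideas. The sufficiency of (1) rests on the criterion of Feigin and Tweedie (1989) for the existence of Dirichlet means. Lower envelopes are tied to the largest set missed by a sample. That problem was studied by Robbins and Siegmund (1972) for half-lines, by Janson (1986) for caps and other sets of fixed shape, and by Fill, Naiman and Sun (2024) for orthants with independent coordinates. For half-spaces and arbitrary laws, the bound of Komlós, Pach and Woeginger (1992), as used by Bárány et al. (2020), has leading constant $d$ where (3) has $\lfloor d/2\rfloor$. We use instead the sampling method of Clarkson and Shor (1989) and Gärtner and Welzl (2001). Capacity criteria are classical in random covering (Kahane, 1990); see Anttila and Myllyoja (2026) and Zhou (2026) for recent work on that problem. Bounding a hitting probability through Cairoli's inequality follows Khoshnevisan and Shi (1999).

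**2. Upper and lower envelopes for a given $\alpha$.** Let $\nu(dw)=w^{-1}e^{-w}dw$, and let $\Pi$ be a Poisson process on $\mathbb R^d\times(0,\infty)$ with intensity $\mu=\alpha\times\nu$. Write $\gamma(A)$ for the sum of the weights $w$ of the points $(y,w)$ with $y\in A$. Then $\gamma(A)$ has the gamma law with shape $\alpha(A)$, disjoint sets give independent variables, and we may take $F=\gamma/\gamma(\mathbb R^d)$ (Ferguson, 1973). A ratio whose limit is $0$ or $\infty$ is unaffected when $\gamma$ replaces $F$.

We shall use two elementary bounds. Since $e^{-s}\ge1-s$,

$$N(w):=\nu[w,\infty)\ge\log(1/w)-1,\qquad w>0.\tag{4}$$

If $a=\alpha(A)\le1$ and $u>0$, the gamma density gives

$$e^{-u}u^a\le P\{\gamma(A)\le u\}\le u^a/\Gamma(1+a)\le2u^a.\tag{5}$$

The letter $B$ denotes constants that may change from line to line.

We begin with upper envelopes. Each $C\in\mathscr C$ is a decreasing intersection of members of $\mathscr C$ that contain $C$ in their interiors. Hence $D$ is upper semicontinuous, and so measurable.

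**Theorem 1.** *Let $\mathscr C$ be $\mathscr H$ or $\mathscr O$. Let $h$ be nondecreasing and right-continuous on $[0,\infty)$, with $h(0)=0<h(v)$ for $v>0$. Then $\limsup_{\alpha(C)\to0}F(C)/h(\alpha(C))$ is a.s. $0$ if (1) holds, and a.s. $\infty$ otherwise.*

*Proof.* Suppose that (1) holds. Then $\alpha\{D=0\}=0$, so $\gamma\{D=0\}=0$ a.s. The variable $U=\int\gamma(dy)/h(D(y))$ is a.s. finite, because

$$Ee^{-sU}=\exp\Big\{-\int\log\{1+s/h(D)\}\,d\alpha\Big\}\to1\quad\text{as }s\downarrow0.$$

Since $D\le\alpha(C)$ on $C$,

$$\frac{\gamma(C)}{h(\alpha(C))}\le\int_{\{D\le\alpha(C)\}}\frac{\gamma(dy)}{h(D(y))},$$

and the right side tends to $0$ with $\alpha(C)$.

Suppose that (1) fails, and fix $M,\varepsilon>0$. By (4), $\int_{\{D<\varepsilon\}}N(Mh(D))\,d\alpha=\infty$. So a.s. $\Pi$ has a point $(y,w)$ with $y$ in the support of $\alpha$, $D(y)<\varepsilon$ and $w>Mh(D(y))$. There are sets $C\in\mathscr C$ with $y$ in their interior and $\alpha(C)$ arbitrarily close to $D(y)$. By right-continuity, one of them has $0<\alpha(C)<\varepsilon$ and $\gamma(C)\ge w>Mh(\alpha(C))$. Let $M\to\infty$ and $\varepsilon\to0$ along sequences. ∎

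For $d=1$, $\mathscr C=\mathscr O$ and continuous $\alpha$, the map $D$ carries $\alpha$ to Lebesgue measure on $(0,\theta)$. Thus (1) becomes the condition of Doss and Sellke.

We turn to lower envelopes, and first allow the boundary to depend on the set itself. Let $\mathscr A$ be a family of Borel sets and $h:\mathscr A\to(0,1]$ any function. For a probability measure $\sigma$ on $\mathscr A$ put

$$K(C,C')=\max\{h(C),h(C')\}^{-\alpha(C\cap C')},\qquad I(\sigma)=\iint K\,d\sigma\,d\sigma.$$

The capacity $c(\varepsilon)$ is the supremum of $1/I(\sigma)$ over finitely supported $\sigma$ on $\{C\in\mathscr A:0<\alpha(C)\le\varepsilon\}$. It lies in $[0,1]$ and is nondecreasing in $\varepsilon$.

**Theorem 2.** *Take limits over $C\in\mathscr A$.*

*(i) If $c(0+)>0$, then $\liminf_{\alpha(C)\to0}F(C)/h(C)=0$ a.s.*

*(ii) If $\mathscr A\subset\mathscr O$ and $c(0+)=0$, then $\liminf_{\alpha(C)\to0}F(C)/h(C)=\infty$ a.s.*

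*Proof.* (i) We first show that $c(\varepsilon)=1$ for all $\varepsilon$. Take $L>1/c(0+)$. Note that $K(C,C')\le h(C)^{-\alpha(C')}$. We can therefore choose $\sigma_1,\dots,\sigma_n$ successively, on smaller and smaller sets of mass at most $\varepsilon$, so that $I(\sigma_i)\le L$ and $K\le1+1/n$ between different supports. Their average has energy at most $1+(L+1)/n$, which proves the claim.

Fix $\delta,\varepsilon\in(0,1)$ and put $E_C=\{\gamma(C)\le\delta h(C)\}$. If $h(C)\le h(C')$, then $E_C\cap E_{C'}$ implies the independent events $E_C$ and $\{\gamma(C'\setminus C)\le\delta h(C')\}$. For sets of mass at most $\varepsilon$, (5) now gives

$$\frac{P(E_C\cap E_{C'})}{P(E_C)P(E_{C'})}\le\frac{e^{2\delta}\delta^{-\varepsilon}}{\min_{0\le a\le\varepsilon}\Gamma(1+a)^2}\,K(C,C').$$

The variable $Z=\sum_C\sigma(C)1_{E_C}/P(E_C)$ has mean $1$, so $P\{Z>0\}\ge1/EZ^2$. Apply this along a sequence with $\varepsilon\to0$ and $I(\sigma)\to1$. It follows that $\liminf\gamma(C)/h(C)\le\delta$ with probability at least $e^{-2\delta}$. Now let $\delta\to0$.

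(ii) Fix $M\ge1$, and put $A_C=C\times[Mh(C),\infty)$ and $V_C=\{\Pi(A_C)=0\}$. If $\gamma(C)<Mh(C)$, then $V_C$ occurs. It is enough to prove

$$P\Big(\bigcup_{0<\alpha(C)\le\varepsilon}V_C\Big)\le4^{d+1}(eM)^\varepsilon c(\varepsilon).\tag{6}$$

Only finitely many weights exceed any positive level. So the set of $(x,u)$ for which $\Pi$ misses $\{y\le x\}\times[u,\infty)$ is open. The union in (6) is thus a.s. equal to the union over a fixed countable subfamily, and we may assume the family finite.

Let $K^*(C,C')=\exp\mu(A_C\cap A_{C'})$. By (4), $K^*\ge(eM)^{-\varepsilon}K$. Let $\sigma$ minimize the energy for $K^*$, with minimum $I^*$. Moving a little mass to $C$ shows that $\sum_{C'}K^*(C,C')\sigma(C')\ge I^*$ for every $C$. Put $Z=\sum_{C'}\sigma(C')1_{V_{C'}}/P(V_{C'})$, so that $EZ^2=I^*$. Write $E_A$ for conditional expectation given the restriction of $\Pi$ to $A$. On $V_C$,

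$$E_{A_C}Z=\sum_{C'}K^*(C,C')\sigma(C')\ge I^*.$$

By independence, $E_AE_{A'}=E_{A\cap A'}$. Each $A_C$ is an intersection of $d+1$ sets, one from each of $d+1$ fixed nested families. Applying Doob's $L^2$ inequality to these families in turn gives Cairoli's inequality

$$E\max_C(E_{A_C}Z)^2\le4^{d+1}EZ^2.$$

Hence $P(\bigcup V_C)\le4^{d+1}/I^*$, and (6) follows. ∎

We next pass to explicit tests. From now on $\varphi$ is positive and nonincreasing on some interval $(0,v_0]$. A *weight* is a positive nonincreasing function $\kappa$ near $0$ with $\kappa(v)\le B\kappa(2v)$. Put

$$J(\kappa,\varphi)=\int_0\kappa(v)\varphi(v)^de^{-\varphi(v)}\,\frac{dv}v.$$

**Lemma 1.** *Let $\lambda$ be a measure on a measurably parametrized subfamily of $\mathscr C$. Suppose that, near $0$, the $\lambda$-distribution of $\alpha(C)$ has a density between two positive multiples of $\kappa(v)/v$. Suppose also that for every $C$ in the subfamily and every $s>0$,*

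$$\lambda\{C':\alpha(C')\le\alpha(C),\ \alpha(C\cap C')\ge e^{-s}\alpha(C)\}\le Bs^de^{Bs}.\tag{7}$$

*If $J(\kappa,\varphi)=\infty$, then $\liminf_{\alpha(C)\to0}F(C)/h_\varphi(\alpha(C))=0$ a.s.*

*Proof.* We apply Theorem 2(i) with $h(C)=h_\varphi(\alpha(C))$. If $\varphi$ is bounded, point masses show that $c(0+)>0$. Otherwise take $\varepsilon$ so small that $\varphi(\varepsilon)\ge d+2$. Let $\sigma$ have $\lambda$-density $W^{-1}\varphi(\alpha(C))^de^{-\varphi(\alpha(C))}$ on $\{\varepsilon'<\alpha(C)\le\varepsilon\}$. The normalizing constant $W$ tends to infinity as $\varepsilon'\to0$.

For $\alpha(C')\le\alpha(C)$, write $f=\varphi(\alpha(C))$ and $q=\alpha(C\cap C')/\alpha(C)$. Then $K(C,C')=e^{fq}$. The density of $\sigma$ at $C'$ is at most $W^{-1}f^de^{-f}$, since $t^de^{-t}$ decreases for $t\ge d$. Pairs with $q\le1/f$ have $K\le e$, and so

$$I(\sigma)\le e+\frac2W\sup_C\int_{\{\alpha(C')\le\alpha(C),\ q>1/f\}}f^de^{-f(1-q)}\,\lambda(dC').$$

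By (7), the range $1/f<q<1/e$ contributes at most $Bf^{d+B}(\log f)^de^{-f/2}$, which is bounded. On the remaining range, $q=e^{-s}$ with $s\le1$, and $1-q\ge s/2$. Splitting it according to $j\le fs<j+1$, we bound its contribution by $B\sum_{j\ge0}(j+1)^de^{-j/2}$. Thus $I(\sigma)\le e+B/W$.

The empirical measure of $n$ independent draws from $\sigma$ has mean energy at most $I(\sigma)+e^{\varphi(\varepsilon')}/n$. Therefore $c(\varepsilon)\ge1/e$. ∎

**Lemma 2.** *Suppose that for each $M\ge1$ there are $B,v_1,f_1>0$ such that, for $v\le v_1$ and $f\ge f_1$,*

$$P\{\gamma(C)<Me^{-f/\alpha(C)}\text{ for some }C\in\mathscr C\text{ with }v<\alpha(C)\le2v\}\le B\kappa(v)f^de^{-f}.\tag{8}$$

*If $J(\kappa,\varphi)<\infty$, then $h_\varphi$ is a lower envelope.*

*Proof.* Convergence forces $\varphi(0+)=\infty$. Take $v=2^{-j}$ and $f=\varphi(2v)$, so that $h_\varphi(a)\le e^{-f/a}$ for $a\le2v$. For large $j$, the right side of (8) is at most a constant times the part of the integral $J$ over $[2v,4v]$. Apply the Borel–Cantelli lemma, and let $M\to\infty$. ∎

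Now let $d\ge2$, and let $\alpha$ be spherically symmetric and not concentrated at the origin. Put $G(\rho)=\alpha\{y_1^2+y_2^2\ge\rho^2\}$ and $H(u,r)=\{y:u\cdot y\ge r\}$. If $r>0$ and the unit vectors $u,u'$ make the angle $\beta$, polar coordinates in their plane give

$$\alpha(H(u,r)\cap H(u',r))=\frac1\pi\int_{\beta/2}^{\pi/2}G(r\sec\psi)\,d\psi.\tag{9}$$

The mass $\alpha(H(u,r))$ is continuous in $r>0$ and strictly decreasing while positive. So for small $v$ there is a unique $r(v)>0$ at which it equals $v$. The next theorem extends at once to affine images of $\alpha$.

**Theorem 3.** *Let $\mathscr C=\mathscr H$, let $\alpha$ be as above, and suppose that $\log G(e^s)$ is concave in $s$, the value $-\infty$ being allowed. Put $\kappa(v)=\{G(r(v))/v\}^{d-1}$. Then $\liminf_{\alpha(C)\to0}F(C)/h_\varphi(\alpha(C))$ is a.s. $\infty$ if $J(\kappa,\varphi)<\infty$, and a.s. $0$ otherwise.*

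*Proof.* With $r=r(v)$, put

$$\omega(v)=\frac{\pi v}{G(r)}=\int_0^{\pi/2}\frac{G(r\sec\psi)}{G(r)}\,d\psi\le\frac\pi2.$$

By concavity the integrand is nonincreasing in $r$, so $\omega$ is nondecreasing in $v$. Clearly $\omega(v)/v$ is nonincreasing. Hence $\kappa=(\pi/\omega)^{d-1}$ is a weight.

Since $\log\sec\psi$ is convex, $G(r\sec\psi)$ is log-concave in $\psi$. Its tail integral (9) is then log-concave in $\beta$, with logarithmic derivative $-1/\{2\omega(v)\}$ at $0$. This gives the upper bound in

$$v\Big\{1-\frac\beta{2\omega(v)}\Big\}\le\alpha(H(u,r)\cap H(u',r))\le v\exp\Big\{-\frac\beta{2\omega(v)}\Big\}.\tag{10}$$

The lower bound follows from $G(r\sec\psi)\le G(r)$.

For the divergent case, parametrize the half-spaces $H(u,r(v))$ by $(u,v)$, and take $\lambda=\kappa(v)\,du\,dv/v$, where $du$ is surface measure. By (10), a half-space $(u',v')$ counted in (7) has $e^{-s}v\le v'\le v$ and $\beta\le2s\omega(v)$. It also has $\omega(v')\ge e^{-s}\omega(v)$. The left side of (7) is therefore at most $Bs^de^{(d-1)s}$, and Lemma 1 applies.

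For the convergent case we verify (8), taking $f>2^d$. Subdivide the faces of $[-1,1]^d$ into small cubes and project them radially. This covers the unit sphere by at most $B\{f/\omega(v)\}^{d-1}$ cells of angular diameter at most $\omega(v)/f$. For each cell, with vertices $u_j$, and each $v_i=v(1+i/f)$, $i=0,\dots,\lfloor f\rfloor$, put

$$A=\bigcap_jH(u_j,r(v_i)).$$

There are at most $B\kappa(v)f^d$ such sets, and (10) gives $\alpha(A)\ge v_i(1-2^{d-2}/f)$. A unit vector $u$ in the cell is a nonnegative combination of the $u_j$ whose coefficients sum to at least $1$. Thus $A\subset H(u,r(v_i))$.

Consequently every half-space $C$ with $v<\alpha(C)\le2v$ contains one of the sets $A$ with $\alpha(A)\ge(1-2^d/f)\alpha(C)$. If $\gamma(C)<Me^{-f/\alpha(C)}$, then $\gamma(A)<M\exp\{-(f-2^d)/\alpha(A)\}$. By (5), the latter event has probability at most $2Me^{2^d-f}$. Summing over $A$ proves (8). ∎

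**3. Lower envelopes that hold for every $\alpha$.** Recall that $k=\lfloor d/2\rfloor$.

**Theorem 4.** *Let $\mathscr C$ be $\mathscr H$ or $\mathscr O$, and let $\varphi$ be positive and nonincreasing near $0$.*

*(i) If (2) holds, then $h_\varphi$ is a lower envelope for every finite nonnull $\alpha$ on $\mathbb R^d$.*

*(ii) For $d=2,3$ there is an $\alpha$, not depending on $\varphi$, such that $\liminf_{\alpha(C)\to0}F(C)/h_\varphi(\alpha(C))=0$ a.s. whenever (2) fails.*

*(iii) For every $d\ge2$ there is an $\alpha$ for which this lower limit is a.s. $0$ when $\varphi(v)=k\log(1/v)$.*

Taking $\varphi(v)=(k+\delta)\log(1/v)$ in (i) gives (3), and (iii) shows that equality can occur. More precisely, for $d\ge2$,

$$\varphi(v)=k\log(1/v)+b\log\log(1/v)$$

gives a lower envelope for all $\alpha$ if $b>d+1$, and does not if $b=0$. For $d=2,3$ it does so if and only if $b>d+1$.

The points $(y,N(w))$, for $(y,w)\in\Pi$, form a Poisson process $\Pi^*$ with intensity $\alpha(dy)\,dt$. Regard $t$ as time. Let $S_t$ be the set of locations that have arrived by time $t$, and let $\tau(C)$ be the first arrival time in $C$. Part (i) rests on the following bound.

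**Lemma 3.** *There is a constant $B$, depending only on $d$ and $\theta$, such that for $v\le\theta/4$ and $f\ge8d$,*

$$P\{\alpha(C)\tau(C)>f\text{ for some }C\in\mathscr C\text{ with }v<\alpha(C)\le2v\}\le Bv^{-k}f^de^{-f}.$$

*Proof.* *Step 1: reductions.* The event says that $\Pi^*$ misses some $C\times(0,f/\alpha(C)]$. Missing $C\times(0,T]$ is an open condition on $T$ and the parameters of $C$. As in the proof of (6), it therefore suffices to treat a finite family.

A finite family of orthants can be turned into half-spaces by a standard device (see Pach and Tardos, 2013). Let the corners be $x^1,\dots,x^p$, and put $r_i(y)=\#\{l:x_i^l<y_i\}$. Then

$$y\le x^l\iff\sum_{i=1}^d(d+1)^{r_i(y)-r_i(x^l)}\le d.$$

So the orthants are inverse images of half-spaces under the map with coordinates $(d+1)^{r_i(y)}$, and we may replace $\alpha$ by its image.

For a finite family of half-spaces, the probability depends only on the masses of the cells of the partition they generate. Choose a point in each nonempty cell. Enlarge the half-spaces slightly, so that memberships of the chosen points are unchanged and none lies on a boundary. Then spread the mass of each cell over a small ball about its point. We may thus assume that $\alpha$ has a density. Almost surely, all random points below are then in general position.

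*Step 2: approximation by a half-space through $d$ points.* Put $t=f/(2v)$ and $n=\lfloor\theta t\rfloor$. Since $\theta t\ge f\ge d$, the probability that $S_t$ has at most $d$ points is at most $(d+1)f^de^{-f}$. Condition on a realization of $\Pi^*$ for which $S_t$ has more than $d$ points and the event of the lemma occurs. Let $C$ be the first member of the family with $\alpha(C)\tau(C)>f$, and put $T=f/\alpha(C)\in[t,2t)$.

The centroid $o$ of $S_T$ is interior to the convex hull of $S_T$, and this hull misses $C$. Hence $C=H_{z_0}$ for some $z_0$, where $H_z=\{y:z\cdot(y-o)\ge1\}$. Draw $Y_1,\dots,Y_{n+1}$ independently from $\alpha/\theta$, independently of $\Pi^*$. Impose on $z\in\mathbb R^d$ the constraints

$$z\cdot(y-o)\le1\quad\text{for }y\in S_T\cup(\{Y_1,\dots,Y_n\}\setminus C),$$

$$z\cdot(y-o)\ge1\quad\text{for }y\in\{Y_1,\dots,Y_n\}\cap C.$$

They define a compact polytope containing $z_0$. Let $z$ be its lexicographically least point, and put $H=H_z$. Since $z$ is a vertex, the boundary of $H$ passes through $d$ of the points. The interior $H^\circ$ misses $S_T$.

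Now impose the constraint from $Y_{n+1}$ as well. Call $i\le n+1$ essential if deleting the constraint from $Y_i$ changes the least point. By convexity, an essential constraint holds with equality. By general position, at most $d$ indices are therefore essential. If $Y_{n+1}\in H\triangle C$, then a.s. $z$ violates its constraint, and so $n+1$ is essential. Exchangeability gives

$$E\{\alpha(H\triangle C)\mid\Pi^*\}\le\theta d/(n+1)\le d/t.$$

With conditional probability at least $1/2$, we thus have $\alpha(H\triangle C)\le4dv/f$. In that case

$$0<\alpha(H)\le3v,\qquad\alpha(H)\tau(H^\circ)\ge\Big\{\alpha(C)-\frac{4dv}f\Big\}\frac f{\alpha(C)}\ge f-4d.\tag{11}$$

*Step 3: counting.* Consider pairs consisting of an ordered $d$-tuple of distinct points and one of the two half-spaces $H$ bounded by their hyperplane. Let $X$ count the pairs that satisfy (11) and have their points in $S_{2t}\cup\{Y_1,\dots,Y_n\}$. By Step 2, the probability in the lemma is at most $(d+1)f^de^{-f}+2EX$.

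Let $m(u)$ be the integral, over $d$-tuples and with respect to $\alpha^{\otimes d}$, of the number of their half-spaces with $0<\alpha(H)\le u$. The points of a tuple lie outside $H^\circ$. For a fixed $H$ of positive mass, $\alpha(H)\tau(H^\circ)$ is standard exponential. The multivariate Mecke formula (Last and Penrose, 2018, Theorem 4.4) therefore gives

$$EX\le(2t+n/\theta)^d\,m(3v)\,e^{4d-f}\le(3t)^d\,m(3v)\,e^{4d-f}.\tag{12}$$

By the same formula, the mean number of pairs from $S_{1/u}$ for which $H^\circ$ misses $S_{1/u}$ is at least $e^{-1}u^{-d}m(u)$. The upper bound theorem (McMullen, 1970) implies that a $d$-polytope with at most $j$ vertices has at most $Bj^k$ facets. So the number of these pairs is at most $B(1+\#S_{1/u})^k$. As $\#S_{1/u}$ is Poisson with mean $\theta/u$, we obtain $m(u)\le Bu^{d-k}$ for $u\le\theta$. Substituting in (12) gives $EX\le Bv^{-k}f^de^{-f}$. ∎

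*Proof of Theorem 4.* (i) Suppose that $\gamma(C)<Me^{-f/\alpha(C)}$. Every weight located in $C$ is below this level, so (4) gives $\alpha(C)\tau(C)>f-\alpha(C)\log(eM)$. The right side is at least $f-1$ when $\alpha(C)$ is small. Lemma 3 now yields (8) with $\kappa(v)=v^{-k}$, and Lemma 2 applies.

(ii) Here $k=1$. For $\mathscr H$, let $\alpha$ be the uniform distribution on the unit sphere. Then $G(\rho)=(1-\rho^2)^{(d-2)/2}$ for $\rho<1$, which satisfies the hypothesis of Theorem 3. Also $v\asymp\{1-r(v)\}^{(d-1)/2}$. Hence $\kappa(v)\asymp1/v$, and Theorem 3 gives the claim.

For $\mathscr O$, let $\alpha$ be surface measure on $\{y\in[-d,d]^d:\sum y_i=0\}$. Use the corners $x\in[-1,1]^d$ with $\rho=\sum x_i\in(0,1]$. Such an orthant cuts out a simplex whose mass is a constant times $\rho^{d-1}$. Under $\lambda=\rho^{-d}dx$, the mass has a density of order $v^{-2}$.

If $\rho'\le\rho$, the coordinates of $x\wedge x'$ sum to at most $\rho-|x-x'|_1/2$. A corner $x'$ counted in (7) must therefore have $|x-x'|_1\le2s\rho$ and $\rho'\ge e^{-s}\rho$. The left side of (7) is thus at most $(4s)^de^{ds}$, and Lemma 1 applies with $\kappa(v)=1/v$.

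(iii) For $\mathscr H$, put a uniform unit mass on the unit circle of each of the $k$ coordinate planes $(y_{2i-1},y_{2i})$. (Bárány et al. (2020) use two such circles for another purpose.) A half-space $\{y:z\cdot y\ge1\}$ can cut out any prescribed arcs shorter than a semicircle, one on each circle. For $\mathscr O$, use instead the $k$ segments joining the basis vectors $e_{2i-1}$ and $e_{2i}$. An orthant with nonnegative corner can cut out any prescribed subintervals, one on each segment.

Divide each circle or segment into $p\ge3$ equal pieces. Let $\sigma$ be uniform on the $p^k$ sets obtained by choosing one piece from each. These sets have mass $v=k/p$. If two of them share $j$ pieces, then $K=(p/k)^j$. Hence

$$I(\sigma)=\Big(1-\frac1p+\frac1k\Big)^k\le e.$$

Letting $p\to\infty$ gives $c(0+)\ge1/e$, and Theorem 2(i) completes the proof. ∎

In the examples, $L=\log(1/v)$.

**Example 1.** Let $d\ge2$ and $\mathscr C=\mathscr H$, and let $\alpha$ be a multiple of the standard normal law. Then $D(y)=\theta\{1-\Phi(|y|)\}$, and (1) becomes

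$$\int_0L^{(d-1)/2}\log h(v)\,dv>-\infty.$$

So $\exp\{-1/(vL^b)\}$ is an upper envelope exactly when $b>(d+1)/2$. The choice $b=2$ used by Doss and Sellke is valid in each fixed direction, but fails for all directions together once $d\ge3$.

Here $G(\rho)=\theta e^{-\rho^2/2}$ and $\kappa(v)\asymp L^{(d-1)/2}$. By Theorem 3,

$$\exp\Big\{-\frac{\tfrac12(d+1)\log L+b\log\log L}{v}\Big\}$$

is a lower envelope exactly when $b>d+1$.

**Example 2.** Let $d\ge2$ and $\mathscr C=\mathscr H$, and let $\alpha$ be a multiple of the spherical Student law with $n$ degrees of freedom; $n=1$ is the Cauchy case. Condition (1) reduces to $\int_0\log h(v)\,dv>-\infty$, as on the line. Since $G(\rho)=\theta(1+\rho^2/n)^{-n/2}$, we have $\kappa\asymp1$. Thus $\exp\{-(\log L+b\log\log L)/v\}$ is a lower envelope exactly when $b>d+1$.

**Remark 1.** Doss and Sellke state their equivalence without assuming that $\alpha$ is continuous, but its necessity half can fail when there are atoms. Let $\alpha$ be carried by the negative integers, with $\alpha(-\infty,-n]=e^{-n^2}$, and let $h(v)=\exp\{-1/(vL)\}$ near $0$. For $\mathscr C=\mathscr O$, condition (1) holds because $\sum n^{-2}<\infty$. Yet $\int_0\log h(v)\,dv=-\infty$.

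**Remark 2.** Given observations $X_1,\dots,X_n$, the posterior is Dirichlet with parameter $\alpha+\sum\delta_{X_i}$. A set of mass less than $1$ under this parameter contains no observation. On such sets both the parameter and the gamma process may be taken to agree with those of the prior. Every upper or lower envelope for the prior is therefore one for each posterior.

**Remark 3.** Two questions are not settled here. For $d\ge4$, Theorem 4 determines the leading term of the best $\varphi$ valid for all $\alpha$, but we do not know whether (2) is necessary. For half-spaces and a given $\alpha$ outside the class of Theorem 3, we have a sufficient condition for a lower envelope (Theorem 4(i)) and a necessary one (Theorem 2(i)), but no characterization.
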